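\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact fit of simple finite mixture models\\ by a comparison of signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why can a density be written in at most one way as a mixture of components
with prescribed density ratios? Tasche showed in 2014 that a solution of the
likelihood equations for the mixture weights yields such a representation, and
that the representation is unique under a linear independence condition. His
uniqueness proof rests on the Jacobi matrix of the likelihood equations. We
prove the full theorem by comparing two representations directly. The product
of two differences which have the same sign turns out to have integral zero,
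so both differences vanish. No derivative, logarithm or convexity argument is
involved. The proof also shows that the components are unique without the
linear independence condition.
\end{abstract}

\section{Introduction}
\label{se:intro}

A finite mixture model is called \emph{simple} if its components are given and
only their weights have to be estimated. Maximum likelihood (ML) estimation of
the weights was analysed in the 1970s \cite{peters} and later became a standard
way of adapting a classifier to changed class proportions \cite{saerens}.
Tasche \cite{tasche2014} observed that positive ML weights reproduce the target
density exactly, even if the model is misspecified, provided that the
components may be replaced by others with the same density ratios. This
\emph{exact fit} theorem extends his two-class results \cite{odds}. It is used
in the study of dataset shift with invariant density ratios
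\cite{fisher, revisited}.

The theorem consists of an existence statement and a uniqueness statement, and
nearly all of the work in \cite{tasche2014} goes into the latter. In this note,
we obtain uniqueness from the following fact: if two products of two positive
numbers are equal, then the product with the larger first factor has the
smaller second factor.

Section~\ref{se:ExactFit} reviews the known arguments and then presents the
theorem and its proof, which does not draw on any of the cited results.
Section~\ref{se:quant} derives the theorem's consequence for two-class
quantification. Section~\ref{se:conclusions} sums up.

\section{The exact fit property}
\label{se:ExactFit}

Our setting is that of Section~2 of \cite{tasche2014}. A \emph{probability
density} is a measurable function with values in $[0,\infty)$ and
$\mu$-integral~$1$.

\begin{assumption}\label{as:basic}
$(\Omega,\mathcal{H},\mu)$ is a measure space and $g>0$ is a probability density
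on it, with associated probability measure $\mathrm{P}$ and expectation
$\mathrm{E}$. For some $k\ge 2$, measurable functions
$X_1,\ldots,X_{k-1}\colon\Omega\to[0,\infty)$ are given, and $X_k=1$.
\end{assumption}

In applications, $X_i=f_i/f_k$ for given component densities $f_1,\ldots,f_k$
with $f_k>0$. Let $S$ be the set of vectors $p=(p_1,\ldots,p_k)$ with positive
entries and sum~$1$.

\medskip
\noindent\textbf{Problem.} \emph{Find all exact fits of $g$, ie all
representations $g=\sum_{i=1}^k p_i\,g_i$ with $p\in S$ and probability
densities $g_i$ such that $g_k>0$ and $g_i/g_k=X_i$ for all $i$.}
\medskip

For $p\in S$ put
\begin{equation}\label{eq:D}
D_p\ =\ \sum_{i=1}^k p_i\,X_i\ =\ 1+\sum_{i=1}^{k-1}p_i\,(X_i-1).
\end{equation}
Then $D_p\ge p_k>0$. The \emph{likelihood equations} are
\begin{equation}\label{eq:zero}
G_i(p)\ \stackrel{\text{def}}{=}\ \int\frac{g\,(X_i-1)}{D_p}\,d\mu\ =\ 0,
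\qquad i=1,\ldots,k-1.
\end{equation}
The integrals are finite because $0\le X_i/D_p\le 1/p_i$ for $i=1,\ldots,k$.
If the log-likelihood $\mathrm{E}[\log D_p]$ is finite, which we do not assume,
then \eqref{eq:zero} describes its stationary points.

The literature offers three routes to the uniqueness of an exact fit:
\begin{itemize}
\item \textbf{Jacobi matrix.} In \cite{tasche2014}, the $G_i$ are
differentiated under the integral sign and their Jacobi matrix is shown to be
negative definite. By the mean value theorem, \eqref{eq:zero} then has at most
one solution. A separate step shows that the weights of every exact fit solve
\eqref{eq:zero}.
\item \textbf{Concavity.} The machine learning literature works with the
concavity of the log-likelihood \cite{alexandari, ni}, and with linear
independence as the condition for identifiability \cite{garg}. For the problem
above, this route requires strict concavity, the passage from stationary points
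to maxima, and a way around the possible non-integrability of $\log D_p$. The
separate step just mentioned is needed too.
\item \textbf{Jensen's inequality.} If $Y>0$ satisfies $\mathrm{E}[Y]\le 1$ and
$\mathrm{E}[1/Y]\le 1$, then Jensen's inequality for $y\mapsto 1/y$ holds with
equality. Hence $Y$ is almost surely constant, and the constant is $1$. This is
the uniqueness argument for numeraires, a notion from mathematical finance
\cite{long}. It is applied to e-variables and reverse information projections
in \cite{larsson} (after Definition~2.1 and in the proof of Theorem~3.6). Given
two exact fits with weights $p$ and $q$, one can verify both moment conditions
for $Y=D_q/D_p$.
\end{itemize}
The third route is the shortest we know of and the closest to ours (see
Remark~\ref{rm:credit}). Each of the three uses curvature, through a second
derivative or through a convexity inequality and its case of equality. The
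proof below uses only the order of positive numbers and a single integration.

The following statement is Theorem~1 of \cite{tasche2014}. The short argument
for a) is Tasche's, and our contribution is the proof of b).

\begin{theorem}\label{th:ratio}
Under Assumption~\ref{as:basic}, let $p\in S$ solve \eqref{eq:zero} and put
$g_i=g\,X_i/D_p$ for $i=1,\ldots,k$.
\begin{itemize}
\item[a)] The $g_i$ are probability densities with $g=\sum_{i=1}^k p_i\,g_i$
and $g_i/g_k=X_i$ for all $i$.
\item[b)] Suppose in addition that, for real numbers $a_1,\ldots,a_{k-1}$,
\begin{equation}\label{eq:indep}
\mathrm{P}\Bigl[\,\sum_{i=1}^{k-1}a_i\,(X_i-1)=0\Bigr]=1
\quad\text{only if}\quad a_1=\ldots=a_{k-1}=0.
\end{equation}
Let $q\in S$ and let $h_1,\ldots,h_k$ be probability densities with $h_k>0$,
$g=\sum_{i=1}^k q_i\,h_i$ and $h_i/h_k=X_i$ for all $i$. Then $q=p$ and
$h_i=g_i$ for all $i$.
\end{itemize}
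\end{theorem}

\begin{proof}
a) The two identities hold by the definition of the $g_i$. By \eqref{eq:zero},
all $g_i$ have the same integral as $g_k$. The $p$-weighted average of these
integrals is $\int g\,d\mu=1$, so each of them equals $1$.

b) From $g_i=X_i\,g_k$ and $h_i=X_i\,h_k$ we get
\begin{gather}
D_p\,g_k\ =\ g\ =\ D_q\,h_k,\label{eq:product}\\
(D_p-D_q)\,(h_k-g_k)\ =\ \sum_{i=1}^k(p_i-q_i)\,(h_i-g_i).\label{eq:key}
\end{gather}
The four factors in \eqref{eq:product} are positive, so at every point
$D_p-D_q$ and $h_k-g_k$ are both positive, both negative or both zero. By
\eqref{eq:key} their product has integral zero, since
$\int h_i\,d\mu=1=\int g_i\,d\mu$. Hence both differences vanish $\mu$-almost
everywhere. As $D_p-D_q=\sum_{i=1}^{k-1}(p_i-q_i)\,(X_i-1)$, condition
\eqref{eq:indep} gives $q=p$. Now \eqref{eq:product} yields $h_k=g_k$, and
multiplication by $X_i$ yields $h_i=g_i$.
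\end{proof}

If the hypotheses on the $h_i$ hold only $\mu$-almost everywhere, the same
proof applies outside a null set and gives $h_i=g_i$ almost everywhere.

\begin{remark}\label{rm:more}
Let $p\in S$ solve \eqref{eq:zero}. The proof gives somewhat more than was
claimed.
\begin{itemize}
\item[a)] We found $h_k=g_k$ almost everywhere before using \eqref{eq:indep}.
Thus the \emph{components} of an exact fit are unique up to null sets without
any independence condition.
\item[b)] For uniqueness of the \emph{weights}, \eqref{eq:indep} is necessary.
Suppose that $(a_1,\ldots,a_{k-1})\neq 0$ violates it, and put
$a_k=-\sum_{i=1}^{k-1}a_i$. For small $\varepsilon>0$ we have
$q=p+\varepsilon\,a\in S$ and $\mathrm{P}[D_q=D_p]=1$. So $q$ solves
\eqref{eq:zero}, and Theorem~\ref{th:ratio}~a) provides an exact fit with
weights $q\neq p$.
\item[c)] Positivity of the $q_i$ is not needed, because \eqref{eq:product}
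itself forces $D_q>0$. Hence Theorem~\ref{th:ratio}~b) holds for all
$q\in\mathbb{R}^k$ with sum~$1$.
\item[d)] Under \eqref{eq:indep}, $p$ is the only solution of \eqref{eq:zero}
in $S$. To see this, apply Theorem~\ref{th:ratio}~a) to another solution and
then use Theorem~\ref{th:ratio}~b). The main intermediate step of
\cite{tasche2014} thus becomes a consequence of the theorem. \qed
\end{itemize}
\end{remark}

\begin{remark}\label{rm:credit}
With $Y=D_q/D_p$, both sides of \eqref{eq:key} are equal to $g\,(Y+1/Y-2)$.
This links our proof to the argument in \cite{larsson}. What we save in
comparison are the two separate moment calculations, Jensen's inequality and
the analysis of its equality case: the sign is read off the left-hand side of
\eqref{eq:key} and the integral off the right-hand side. Naturally, this saving
is smaller than the saving over the proof in \cite{tasche2014}.

Multiplying the difference of two equations by the difference of their
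solutions is a classical device for strictly monotone maps (see
\cite{kinderlehrer}). We also recall calculations of this kind from the
literature on moment problems with rational densities, developed by Byrnes,
Georgiou and Lindquist. We claim no novelty for the device, only for its use,
directly on the two mixtures, to prove Theorem~\ref{th:ratio}. \qed
\end{remark}

\section{Application to two-class quantification}
\label{se:quant}

The main application of the theorem in \cite{tasche2014} (Corollary~2 there)
compares two forecasts of a class probability, for instance of a default rate.
For completeness, we show that it also comes down to signs.

\begin{assumption}\label{as:context}
Under a training distribution, class~1 has probability $\pi\in(0,1)$ and
class~2 has probability $1-\pi$. The class-conditional feature distributions on
$(\Omega,\mathcal{H})$ have densities $f_1\ge 0$ and $f_2>0$ with respect to a
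common measure, and $X=f_1/f_2$. The test feature distribution is a probability
measure $\mathrm{P}_1$ on $(\Omega,\mathcal{H})$ with expectation
$\mathrm{E}_1$.
\end{assumption}

For $t\in(0,1)$ write $d_t=t\,X+1-t$. By Bayes' formula, $\pi\,X/d_\pi$ is the
training probability of class~1 given the features. Its test average
$m=\mathrm{E}_1[\pi\,X/d_\pi]$ is the \emph{covariate shift} forecast of the
probability of class~1. The ML forecast is a solution $p_1\in(0,1)$ of
\begin{equation}\label{eq:binary}
\mathrm{E}_1\bigl[(X-1)/d_{p_1}\bigr]\ =\ 0,
\end{equation}
which is \eqref{eq:zero} for $k=2$, $\mu=\mathrm{P}_1$ and $g=1$.

\begin{corollary}\label{co:between}
Under Assumption~\ref{as:context}, let $p_1\in(0,1)$ solve \eqref{eq:binary}.
Then $m=(1-\alpha)\,\pi+\alpha\,p_1$ for some $\alpha\in[0,1]$.
\end{corollary}

\begin{proof}
All integrands below are bounded, since $X/d_t\le 1/t$ and $1/d_t\le 1/(1-t)$.
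Theorem~\ref{th:ratio}~a) gives $\mathrm{E}_1[X/d_{p_1}]=1$, and therefore
\begin{equation}\label{eq:upper}
p_1-m\ =\ \mathrm{E}_1\Bigl[\frac{p_1\,X}{d_{p_1}}-\frac{\pi\,X}{d_\pi}\Bigr]
\ =\ (p_1-\pi)\,\mathrm{E}_1\Bigl[\frac{X}{d_\pi\,d_{p_1}}\Bigr].
\end{equation}
From $X-d_\pi=(1-\pi)\,(X-1)$ and \eqref{eq:binary} we obtain
\begin{align*}
m-\pi\ &=\ \pi\,(1-\pi)\,
\mathrm{E}_1\Bigl[\frac{X-1}{d_\pi}-\frac{X-1}{d_{p_1}}\Bigr]\\
&=\ (p_1-\pi)\,\pi\,(1-\pi)\,
\mathrm{E}_1\Bigl[\frac{(X-1)^2}{d_\pi\,d_{p_1}}\Bigr].
\end{align*}
Both $p_1-m$ and $m-\pi$ are non-negative multiples of $p_1-\pi$. Hence $m$
lies between $\pi$ and $p_1$.
\end{proof}

The ingredients of this calculation are known. Under prior probability shift,
\eqref{eq:upper} is Eq.~(4.5) of \cite{odds}. For finite samples, the two
underlying monotonicity properties are obtained by differentiation in
Section~2.2 of \cite{ni}.

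\section{Conclusions}
\label{se:conclusions}

We have proved the exact fit theorem of \cite{tasche2014} in its original
generality, for any number of components and on any measure space. Uniqueness
follows from the identities \eqref{eq:product} and \eqref{eq:key}. The only
facts about integration it requires are linearity and the vanishing almost
everywhere of a non-negative function with integral zero. The proof also
clarifies the role of linear independence, which is necessary and sufficient
for the weights of an exact fit to be unique but is not needed for the
components.

\end{document}
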